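# Beyond the Square Root: Tight Complexity of Incremental Gradient Methods in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods handle a non-Euclidean norm through a strongly convex distance generating function. For $n$ convex $L$-smooth components on a set of diameter $R$ in $\ell_p^d$, $p\ge2$, the best resulting bound is about $\sqrt Z$ passes over the data, where $Z=d^{1-2/p}LR^2/(n\epsilon)$. We show that this is suboptimal for every $p>2$ when $n$ exceeds a fixed polynomial in $d$. Up to logarithmic factors, the optimal number of passes is $1+Z^{p/(3p-2)}$, whenever this quantity is at most $\sqrt d$. We give a new algorithm and a matching lower bound for all randomized methods. The cube-root upper bound for $p=\infty$ holds in every norm and for composite objectives. At accuracy $LR^2/n$, it lowers the number of passes from $d^{1/2}$ to $d^{1/3}$.

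## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathcal X}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth with respect to a norm $\|\cdot\|$. The convex function $h:\mathbb R^d\to\mathbb R$ is known, as is the convex body $\mathcal X$, whose diameter is at most $R$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point, and a *pass* is $n$ queries. We write $x^*$ for a minimizer and seek $\hat x\in\mathcal X$ with $F(\hat x)-F(x^*)\le\epsilon$.

**Variance reduction.** SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) use stored gradients to cancel sampling noise. In the Euclidean norm, their accelerated successors need $\tilde O(n+\sqrt{nLR^2/\epsilon})$ queries, which is optimal in high dimension (Woodworth and Srebro, 2016).

**Non-Euclidean VR methods.** Xie et al. (2022) proposed an adaptive SAGA for general norms, and Jin et al. (2026) developed a Bregman version. The accelerated methods Katyusha (Allen-Zhu, 2017) and Varag (Lan et al., 2019) also accept general norms. All of these measure the distance to $x^*$ by a Bregman divergence. For $p\ge 2$, every function that is 1-strongly convex in $\ell_p^d$ varies by $\Omega(d^{1-2/p})$ on the unit ball (d'Aspremont et al., 2018). The best of these guarantees is therefore $\tilde O(1+\sqrt Z)$ passes, with

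$$Z:=\frac{d^{1-2/p}LR^2}{n\epsilon}.$$

One gets the same bound by ignoring the norm and running a Euclidean method.

**Lower bounds.** The bounds of Guzmán and Nemirovski (2015) for $\ell_p$ concern one function and at most $d$ queries. Those of Woodworth and Srebro (2016) need a dimension that grows with $n$. Neither covers the case of many more data points than parameters. This leaves the question: *when $n\gg d$, how many passes does a non-Euclidean finite sum require?*

### 1.1 Contribution

We answer this question for $n\ge(2d)^C$, with $C$ an absolute constant. Put

$$\mathcal T:=Z^{1/(3-2/p)},$$

and assume $\mathcal T\le\sqrt d$. For $p=\infty$ this assumption reads $\epsilon\ge LR^2/(n\sqrt d)$.

- We give a method that uses $\tilde O(1+\mathcal T)$ passes (Theorem 1). To our knowledge, it is the first to improve on $\sqrt Z$ in this regime. In an arbitrary norm it uses
$$\tilde O\Big(n+n^{2/3}\big(dLR^2/\epsilon\big)^{1/3}\Big)\ \text{queries.}$$
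- We prove that every randomized method needs $\tilde\Omega(1+\mathcal T)$ passes in $\ell_p^d$, for every $p\in[2,\infty]$ (Theorem 2).
- Restarting gives the corresponding improvement under ordinary strong convexity (Corollary 1).

Several ingredients have precedents. Collecting violated components goes back to Clarkson (1995), and cutting at sampled centroids to Bertsimas and Vempala (2004). Updating only selected learners follows Freund et al. (1997). Lemma 2 is modelled on the measure-shifting proof of the dual Sudakov inequality (see Ledoux and Talagrand, 1991). The lower bound combines a chain scattered over the components (Arjevani and Shamir, 2017), a wall that masks probes (Bubeck et al., 2019), and the smoothing of Guzmán and Nemirovski (2015). Cube roots also arise in parallel optimization (Bubeck et al., 2019; Chakrabarty et al., 2023), where they count rounds of many queries.

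## 2 Algorithm

In the upper bounds, $2\le p<\infty$ means the $\ell_p$ norm and $p=\infty$ means an arbitrary norm. We rescale so that $L=R=1$.

### 2.1 Counting Surprises

This subsection is motivation only. Suppose we average about $T$ points and, after each one, record every component that our model missed there. Then each component is missed at most once. Averaging shrinks its violation by a factor $T$, so it costs $T^{-2}$ in the sum $\sum_i f_i$. A cutting-plane method meets about $d$ such surprises. The total error $d/T^2$ is the square-root rate.

We reduce the number of surprises to $d/T$. Each point comes with a distribution centred near it, and all components are probed at samples from that distribution. A component that escapes the probes and still harms the average has a gradient along which most of these distributions are very thin. We can therefore magnify them by a factor of order $T$ and still cut with that gradient. Moving a magnified distribution to the solution costs only $\tilde O(d/T)$ in relative entropy.

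### 2.2 Preprocessing

Let $T=\lceil C_0(1+\mathcal T)\log n\rceil\ge200$ for a large constant $C_0$, and set

$$N=\frac dT+T,\quad A=\frac{N^{1-2/p}}T,\quad \tau=\frac AT,\quad \rho=2N^{-1/p},\quad \beta=\frac{512\rho^2}{T^2},$$

$$\sigma=\frac{100}T,\qquad \alpha=n^{-1/50},\qquad \gamma=\alpha^5.$$

Fix a Euclidean norm with $\|x\|\le|x|\le d^{1/2-1/p}\|x\|$. For an arbitrary norm it exists by John's theorem.

Take any $x_0\in\mathcal X$ and let $x_1$ minimize $\langle\nabla f(x_0),\cdot\rangle+h$ on $\mathcal X$. Run Varag from $x_1$ to find $\bar x$ that minimizes $nF+|\cdot-x_1|^2/(2T^2)$ on $\mathcal X$ to within $n^{-2}$. Store all values and gradients at $\bar x$, and define

$$D_i(x)=f_i(x)-f_i(\bar x)-\langle\nabla f_i(\bar x),x-\bar x\rangle,$$

$$\phi(x)=n\big[\langle\nabla f(\bar x),x-\bar x\rangle+h(x)-h(\bar x)\big].$$

The function $\phi$ is known, and

$$\Psi:=n\big(F-F(\bar x)\big)=\phi+\sum_iD_i.$$

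Finally, draw a list $S_0$ of $\lceil\sqrt n\rceil$ independent uniform indices and put

$$\mathcal K=\Big\{x\in\mathcal X:\ \phi(x)\le1,\ \sum_{i\in S_0}D_i(x)\le1\Big\}.$$

### 2.3 The Incremental Method

The method receives a target value $v$ and keeps a growing set $\mathcal M$ of *marked* components. To *probe* a pair $(z,\nu)$, consisting of a point and a distribution, is to mark every $i$ with $D_i>\gamma$ at $z$ or at one of $\lceil30\log n\rceil$ fresh samples from $\nu$.

Each phase starts from $T$ probed pairs $(z_s,\nu_s)$ and creates $T+2$ *learners*:

- The **leader** $\mu_0$ is initially uniform on $\mathcal K$.
- The **scout** $\mu_s$, for $1\le s\le T$, is initially the law of $z_s+(X-z_s)/\sigma$ with $X\sim\nu_s$.
- The **mirror point** $w$ is initially $\bar x$.

Let $V$ be the Bregman divergence of $|x-\bar x|^2/(2d)+N\|x-\bar x\|^p$, with the second term omitted when $p=\infty$. To *push* a learner by a vector $u$ is to apply the corresponding update

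$$\mu_0\leftarrow\mu_0e^{-\langle u,\cdot\rangle/(4\sigma)},\qquad \mu_s\leftarrow\mu_se^{-T\langle u,\cdot\rangle},\qquad w\leftarrow\arg\min_{x\in\mathcal X}\{\langle u,x\rangle+V(x,w)\}.$$

Densities are renormalized after every update, and all of them stay log-concave. An *empirical mean* is the average of $\lceil\alpha^{-16}\rceil$ fresh samples.

**Algorithm 1: Propose**

1. Compute empirical means $m_0,\dots,m_T$ of $\mu_0,\dots,\mu_T$. Set $m_{T+1}=w$ and $z=m_0$.
2. *Agreement step.* Suppose $\|m_j-z\|>\alpha^3$ for some $j$. Choose $u$ with $\|u\|_*=\alpha^4$ and $\langle u,m_j-z\rangle>\alpha^7$. Push learner $j$ by $u$ and the leader by $-u$, then go to 1.
3. *Level test.* Put each unmarked index in $S'$ independently with probability $\alpha$. With $t_i(x)=D_i(z)+\langle\nabla D_i(z),x-z\rangle$ and $c_i=\min\{1,\alpha^4/D_i(z)\}$, let
$$\ell=\phi+\sum_{i\in\mathcal M}t_i+\frac1\alpha\sum_{i\in S'}c_it_i .$$
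If $\ell(z)>v+2\tau$, make the *level cut* $\mu_0\leftarrow\mu_0\exp(-(\ell-v-\tau)_+/\tau)$ and go to 1.
4. Return the proposal $(z,\mu_0)$.

**Algorithm 2: Solve$(v)$**

*Phase 0.* Set $\mathcal M=\emptyset$. Probe the uniform distribution on $\mathcal K$ together with an empirical mean of it. Keep $T$ copies of this pair.

*Phases $k=1,\dots,\lceil2\log_2n\rceil$.* Create the learners from the pairs $(z_s,\nu_s)$ kept in phase $k-1$, and let $b=\frac1T\sum_sz_s$. For the current proposal $z$, write

$$y=b+\frac2{T+2}(z-b).$$

Run $T$ epochs, each as follows.

1. Call Propose and start an empty bucket $S$.
2. Draw a uniform index $i$, $n$ times in succession. Whenever $i$ is unmarked and $D_i(y)\ge2\gamma$, mark it and proceed as follows.
   - If $D_i(y)\ge\beta$, make a *mirror cut*: push $w$ by $32\nabla D_i(y)/(T\beta)$.
   - Otherwise add $i$ to $S$ and let $G=\sum_{j\in S}D_j$. If $G(y)\ge\beta$, make a *scout cut*. With $a=\nabla G(y)$ and $\Delta=\langle a,z-y\rangle$, update every scout $s$ that satisfies $\langle a,y-z_s\rangle\le4\Delta/T$ by
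$$\mu_s\leftarrow\mu_s\exp\Big(-\big(\langle a,\cdot-y\rangle/\Delta-\tfrac12\big)_+\Big).$$
   - After either cut, empty $S$ and call Propose.
3. Choose one of the $n$ draws uniformly. Keep the proposal that was current just before that draw, and probe it.

*Output.* Return the weighted average $\hat x$ of all kept points, where the points of phase $k$ have weights proportional to $2^k$.

## 3 Theory in General Norms

### 3.1 Preliminary

We count only queries. The letters $c,C$ denote positive absolute constants. The symbol $\mathcal P$ denotes a quantity bounded by a fixed polynomial in $d$ and $\log n$; examples are $T,N,A,1/\tau$ and $1/\beta$. The assumption $n\ge(2d)^C$ lets us bound each of the finitely many such quantities by $\alpha^{-1/2}$. We write $\mathrm{sd}_\mu(a)$ for the standard deviation of $\langle a,X\rangle$ when $X\sim\mu$.

We use three published results.

**(F1) Varag** (Lan et al., 2019, Theorem 2). In a Euclidean norm, suppose the components are convex and $L$-smooth and $f$ is $\mu$-strongly convex. Then Varag reaches expected error $\epsilon$ in $O\big((n+\sqrt{nL/\mu})\log(nD_0/\epsilon)\big)$ queries, where $D_0$ is of the order of the initial gap plus $L$ times the squared initial distance.

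**(F2) Grünbaum's inequality** (Lovász and Vempala, 2007). If $\mu$ is log-concave and $t\ge0$, then
$$\mu\{\langle a,X-\mathbb EX\rangle\ge t\,\mathrm{sd}_\mu(a)\}\ge1/e-t.$$

**(F3) Sampling** (Lovász and Vempala, 2006). Let a convex body lie between known concentric homothetic ellipsoids of ratio at most $M$. Let $U$ be a known convex function that varies by at most $M$ on the body. Then the density proportional to $e^{-U}$ can be sampled within total variation $1/M$ using $\mathrm{poly}(d,\log M)$ membership tests.

Since $D_i$ is nonnegative and 1-smooth, $\|\nabla D_i\|_*^2\le2D_i$. On $\mathcal X$ we also have $D_i\le1/2$ and $\|\nabla D_i\|_*\le1$.

### 3.2 Convergence Analysis

**Lemma 1 (Preprocessing).** *Preprocessing takes $O(nT\log n)$ queries. With probability at least $1-n^{-2/5}$,*

$$\phi\ge-A\ \text{ on }\mathcal X,\qquad \sum_iD_i(x^*)\le A,\qquad x^*\in\mathcal K,\qquad \sum_iD_i\le\sqrt n/\alpha\ \text{ on }\mathcal K .$$

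The next lemma is the source of the gain: a shift by a fraction $\sigma$ costs only $\sigma$ times the dimension.

**Lemma 2 (Shift Bound).** *Let $\nu$ be log-concave on a convex body, and let $\pi$ be a distribution on that body with mean $x^\circ$. For $0<\sigma\le1/2$ and $X\sim\nu$, the law $\nu'$ of $(1-\sigma)X+\sigma x^\circ$ satisfies*

$$\mathrm{KL}(\nu'\|\nu)\le\sigma\big(2\,\mathrm{KL}(\pi\|\nu)+4d\big).$$

**Lemma 3 (One Run).** *Suppose the conclusions of Lemma 1 hold and $\Psi(x^*)\le v\le0$. With probability at least $1/2$, Solve$(v)$ ends after $O(nT\log^2n)$ queries and returns $\hat x$ with $\Psi(\hat x)\le v+C\tau\log n$.*

**Theorem 1 (General Convex).** *Let $n\ge(2d)^C$ and $\mathcal T\le\sqrt d$. There is a randomized algorithm that makes*

$$O\big(n(1+\mathcal T)\log^5n\big)$$

*queries and solves Problem (1) to accuracy $\epsilon$ with probability at least $1-n^{-1/3}$.*

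### 3.3 Strongly Convex Case

**Corollary 1 (Strongly Convex).** *Suppose $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal X$, and a point with gap at most $\Delta_0$ is given. Define $\mathcal T$ with $16L/\mu$ in place of $LR^2/\epsilon$. Under the conditions of Theorem 1, $O(kn(1+\mathcal T)\log^5n)$ queries give gap at most $2^{-k}\Delta_0$ with probability at least $1-kn^{-1/3}$.*

Indeed, if the current gap is at most $\Delta$, intersect $\mathcal X$ with the ball of radius $\sqrt{2\Delta/\mu}$ around the current point and apply Theorem 1 with $\epsilon=\Delta/2$. The corollary does not need the generalized strong convexity assumed by Xie et al. (2022).

### 3.4 Lower Bound

**Theorem 2 (Lower Bound).** *Let $p\in[2,\infty]$, $n\ge(2d)^2$ and $\mathcal T\le\sqrt d$. Let $h=0$, and let $\mathcal X$ be the $\ell_p^d$ ball of diameter $R$. Any randomized algorithm that solves every instance to accuracy $\epsilon$ with probability at least $3/4$ needs*

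$$\Omega\big(n+n\mathcal T/\log n\big)$$

*queries in the worst case, even if it may query outside $\mathcal X$.*

Thus Theorem 1 is optimal up to logarithms for every $p\ge2$, and $\ell_\infty$ is a hardest norm in this regime.

## 4 Conclusion

With many components, the square-root rate of accelerated variance reduction is optimal at $p=2$ and at no larger $p$. The correct exponent of $Z$ is $p/(3p-2)$. The result concerns oracle complexity: the constant $C$ is large, and we do not propose the method for practical use. We have not determined the complexity for $d\ll n<d^C$, we give no upper bound for $\mathcal T>\sqrt d$, and we do not claim that Corollary 1 is tight.

## Appendix A. Proof of Lemma 1

Smoothness gives $F(x_1)-F(x^*)\le1/2$. After division by $n$, the regularized problem has 2-smooth components and strong convexity $1/(nT^2)$ in $|\cdot|$. By (F1) and Markov's inequality, $O(nT\log n)$ queries find $\bar x$ with probability at least $1-1/n$.

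For $x\in\mathcal X$, compare $\bar x$ with $\bar x+s(x-\bar x)$, where $s=n^{-3/2}$. This gives

$$-n^{-2}\le s\phi(x)+\frac{ns^2}2+\frac{s\,d^{1-2/p}}{2T^2}.$$

Since $d\le NT$, we have $d^{1-2/p}/T^2\le A$. Hence $\phi(x)\ge-A/2-\frac32n^{-1/2}\ge-A$.

Now $\Psi(x^*)\le0$ implies $\sum_iD_i(x^*)\le A$ and $\phi(x^*)\le0$. By Markov's inequality, $x^*\in\mathcal K$ except with probability $2A/\sqrt n$.

For the last claim, take a $(1/n)$-net of $\mathcal X$ with at most $(3n)^d$ points. At a net point with $\sum_iD_i\ge\sqrt n/(2\alpha)$, Chernoff's bound gives $\sum_{S_0}D_i\ge1/(4\alpha)$ except with probability $e^{-1/(16\alpha)}$. Both sums change by at most 1 between a point and its nearest net point. A union bound finishes the proof. ∎

## Appendix B. Proof of Lemma 2

Write the density of $\nu$ as $e^{-U}$, and let $H$ denote differential entropy, so that $H(X)=\mathbb EU(X)$. By convexity of $U$,

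$$\mathrm{KL}(\nu'\|\nu)\le\sigma\big(U(x^\circ)-\mathbb EU(X)\big)-d\log(1-\sigma).$$

Let $Y\sim\pi$ and let $x$ be any point of the body. The law of $(x+Y)/2$ has nonnegative divergence from $\nu$, so

$$0\le\tfrac12U(x)+\tfrac12\mathbb EU(Y)-H(Y)+d\log2 .$$

Together with $U(x^\circ)\le\mathbb EU(Y)$, this gives $U(x^\circ)-U(x)\le2\,\mathrm{KL}(\pi\|\nu)+2d$. Average over $x\sim\nu$ and use $-\log(1-\sigma)\le2\sigma$. ∎

## Appendix C. Proof of Lemma 3

We treat samples as exact until Step 5.

### Step 1. Good events

We say that a *failure* occurs when one of the following properties is violated.

**(E1)** Each empirical mean $m$ of a distribution $\mu$ satisfies $|\langle a,m-\mathbb E_\mu X\rangle|\le\alpha^4\,\mathrm{sd}_\mu(a)$ for all $a$.

In the inverse-covariance norm, the expected squared error is at most $d\alpha^{16}$. So each estimate fails with probability at most $d\alpha^8$. All supports have diameter at most $1/\sigma$, so (E1) implies $\|m-\mathbb E_\mu X\|\le T\alpha^4$.

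**(E2)** After $(z,\nu)$ is probed, every unmarked $i$ has $\nu\{D_i>\gamma\}\le1/10$.

Each probe fails with probability at most $n^{-2}$.

**(E3)** In each level test, $|S'|\le2\alpha n$ and $\ell(x^*)\le v+\tau/2$. Moreover, if the test returns $z$, then

$$\phi(z)+\sum_{i\in\mathcal M}D_i(z)+\sum_{i\notin\mathcal M}\min\{D_i(z),\alpha^4\}\le v+3\tau.\tag{2}$$

Each test fails with probability at most $\mathcal P\alpha$, by three applications of Chebyshev's inequality. The bound on $|S'|$ is immediate. Next, $c_it_i(x^*)\le\min\{D_i(x^*),2\alpha^2\}$, and the weighted sample sum of these upper bounds has variance at most $2\alpha A$.

Finally, let $\Sigma$ be the last sum in (2). Its estimate in $\ell(z)$ is unbiased, with variance at most $\alpha^3\Sigma$. The test returns only if this estimate is at most a threshold $\Sigma_0\le3A$. If (2) is false, then $\Sigma>\Sigma_0+\tau$, and a return has probability at most $\alpha^3\Sigma/(\Sigma-\Sigma_0)^2\le\mathcal P\alpha^3$.

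Steps 2–4 concern the run up to its first failure.

### Step 2. Geometry of a cut

Consider a scout cut, or a mirror cut with $G=D_i$. Put $a=\nabla G(y)$ and $\Delta=\langle a,z-y\rangle$, and let $g_s=\langle a,y-z_s\rangle$. We claim

$$g_s\ge\frac{G(y)}2,\qquad g_s\ge\frac{\mathrm{sd}_{\nu_s}(a)}5,\qquad \Delta=\frac12\sum_sg_s\ge\frac{TG(y)}4,\qquad \|a\|_*\le\frac{G(y)}{\sqrt\gamma}.\tag{3}$$

Fix a component $i$ in the cut and let $a_i=\nabla D_i(y)$. Since $D_i(y)\ge2\gamma$, convexity gives

$$D_i(x)\le\gamma\ \Longrightarrow\ \langle a_i,y-x\rangle\ge D_i(y)/2 .$$

The component was unmarked after $(z_s,\nu_s)$ was probed, so this applies to $x=z_s$.

By (E1) and (F2), the halfspace $\{\langle a_i,x-z_s\rangle\ge\mathrm{sd}_{\nu_s}(a_i)/5\}$ has $\nu_s$-measure greater than $1/10$. By (E2), it contains a point with $D_i\le\gamma$. Hence $\langle a_i,y-z_s\rangle\ge\mathrm{sd}_{\nu_s}(a_i)/5$.

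Summing over $i$ proves the first two claims, since standard deviation is subadditive. The third follows from $z-y=\frac T2(y-b)$. The fourth follows from $\|a_i\|_*\le\sqrt{2D_i(y)}\le D_i(y)/\sqrt\gamma$.

In particular, at least half of the scouts are updated in a scout cut, and each updated scout satisfies

$$\mathrm{sd}_{\nu_s}(a)\le20\Delta/T.\tag{4}$$

### Step 3. Change of the Lyapunov function

Let $\pi_0$ be uniform on $(1-n^{-3})x^*+n^{-3}\mathcal K$, and let $x^\circ$ be its mean. Then $\sum_iD_i(x^\circ)\le2A$. Let $\pi_s$ be the law of

$$x^\circ+\frac{1-\sigma}\sigma(X-z_s),\qquad X\sim\nu_s.$$

By (E1), its mean is within $T\alpha^4$ of $x^\circ$. Within a phase, define

$$\Phi=4\sigma\,\mathrm{KL}(\pi_0\|\mu_0)+\frac1T\sum_{s=1}^T\mathrm{KL}(\pi_s\|\mu_s)+V(x^\circ,w)\ \ge0 .$$

Multiplying a density $\mu$ by $e^{-\psi}$ changes $\mathrm{KL}(\pi\|\mu)$ by $\mathbb E_\pi\psi+\log\mathbb E_\mu e^{-\psi}$.

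For the mirror point, Clarkson's inequality gives $V(x,x')\ge(\|x-x'\|/\rho)^p$ when $p<\infty$. So in all cases, on $\mathcal X$,

$$V(x,x')\ge\max\big\{\|x-x'\|^2/(2d),\ \|x-x'\|^2/\rho^2-1\big\}.$$

By the three-point inequality, a push by $u$ changes $V(x^\circ,w)$ by at most

$$\langle u,x^\circ-w\rangle+\min\big\{d\|u\|_*^2/2,\ \rho^2\|u\|_*^2/4+1\big\}.\tag{5}$$

We now examine the four kinds of update.

*Agreement step.* By Hoeffding's lemma, (E1) and (5), pushing learner $j$ by a vector $u$ of dual norm $\alpha^4$ changes $\Phi$ by at most $\langle u,x^\circ-m_j\rangle+\mathcal P\alpha^8$. The same holds for the leader with $-u$. The terms in $x^\circ$ cancel, so $\Phi$ falls by at least $\alpha^7/2$.

*Level cut.* The convex function $\ell$ varies by $O(n/\alpha)$ on $\mathcal K$. By (E3), $\ell\le v+\tau$ on the support of $\pi_0$, so the penalty vanishes there. The penalty is at least 1 on a halfspace through $z$, which has $\mu_0$-measure at least $1/3$ by (E1) and (F2). Thus $\Phi$ falls by at least $c\sigma$.

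*Scout cut.* Let $\psi=(\langle a,\cdot-y\rangle/\Delta-\frac12)_+$ and fix an updated scout. Its true mean is within $2\alpha^3$ of $z$. By (3), $2\alpha^3\|a\|_*\le G(y)\le\Delta/4$, so $\psi\ge1/4$ at that mean. By (F2),

$$\log\mathbb E_{\mu_s}e^{-\psi}\le\log\big(1-e^{-1}(1-e^{-1/4})\big)\le-0.08 .$$

For the comparator we use $\langle a,x^\circ-y\rangle\le G(x^\circ)$ and $(t-\frac12)_+\le t^2/2$. With (E1) and (4),

$$\mathbb E_{\pi_s}\psi\le\frac{G(x^\circ)}\Delta+\frac{\mathrm{sd}_{\nu_s}(a)^2}{\sigma^2\Delta^2}\le\frac{4G(x^\circ)}{T\beta}+0.04 .$$

At least half of the scouts are updated, so $\Phi$ changes by at most $-0.02+4G(x^\circ)/(T\beta)$.

*Mirror cut.* Write $M=D_i(y)\ge\beta$. By (3) and $\|w-z\|\le\alpha^3$,

$$\langle a,x^\circ-w\rangle\le D_i(x^\circ)-TM/8 .$$

Also $\|a\|_*^2\le2M$. Substituting $u=32a/(T\beta)$ in (5), we find that $\Phi$ changes by at most

$$\frac{32D_i(x^\circ)}{T\beta}-\frac{4M}\beta+\frac M\beta+1\le\frac{32D_i(x^\circ)}{T\beta}-\frac{2M}\beta .$$

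Each component enters at most one cut. So the positive terms in all these bounds sum to at most $64A/(T\beta)\le N$.

### Step 4. Counting the cuts

Let $\Gamma=10NT\log n$. We prove by induction on the phases that every kept distribution $\nu$ satisfies $\mathrm{KL}(\pi_0\|\nu)\le\Gamma$. In phase 0 the divergence is $3d\log n\le\Gamma$.

At the start of a later phase, $\pi_s$ and $\mu_s$ are the images of $\nu_s'$ and $\nu_s$ under the same dilation, with $\nu_s'$ as in Lemma 2. That lemma and Step 3 show that throughout the phase

$$\Phi\le12\sigma d\log n+\sigma(2\Gamma+4d)+2N+1 .$$

Dividing by $4\sigma$ gives $\mathrm{KL}(\pi_0\|\mu_0)\le\Gamma/2+5NT\log n=\Gamma$. This closes the induction.

The displayed bound is $O(N\log n)$, and it also bounds the sum of all the negative terms in Step 3. Hence a run has at most $\mathcal P$ cuts and level tests, and at most $\mathcal P\alpha^{-7}$ agreement steps.

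Call $D_i(y)$ the *mass collected* when a draw marks $i$. A scout cut accounts for mass at most $2\beta$. A mirror cut accounts for at most $M+\beta\le2M$, including the discarded bucket. Each epoch leaves less than $\beta$ in its last bucket. Since $T\le N$,

$$\text{mass collected in one phase}\le C\beta N\log n\le C'\tau\log n .\tag{6}$$

### Step 5. Failure probability and cost

By Steps 1 and 4, the probability of any failure is at most $\mathcal P\alpha$.

Let $\mathcal X'=\{x\in\mathcal X:\phi(x)\le1\}$, which is a known body. Then

$$\bar x+n^{-1/2}(\mathcal X'-\bar x)\subseteq\mathcal K\subseteq\mathcal X'.$$

Every density is supported on $\mathcal K$ or on a known dilate of it, and its logarithm varies by at most $\mathrm{poly}(n)$. So (F3) applies with total variation error $n^{-2}$, and each sample costs $\mathcal P\sqrt n$ queries.

The run draws at most $\mathcal P\alpha^{-23}$ samples. They cost at most $n$ queries in total, and they can be coupled to exact samples except with probability $1/n$.

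All marking happens at $\mathcal P$ points of $\mathcal K$, so Lemma 1 gives $|\mathcal M|\le\mathcal P\sqrt n\,\alpha^{-6}$. The level tests therefore cost at most $\mathcal P(|\mathcal M|+\alpha n)\le n$ queries. The draws and probes cost $O(nT\log^2n)$ queries.

### Step 6. Error of the average

Let $z$ be a kept point of a phase $k\ge1$. Say that $i$ is *missed at $z$* if it was unmarked at the level test that returned $z$ and $D_i(z)>\alpha^4$. Probing $z$ marks such a component. Thus **each component is missed at most once in the entire run**.

By (2), at most $4A/\alpha^4$ components are missed at $z$, and

$$\phi(z)+\sum_{i\text{ not missed at }z}D_i(z)\le v+3\tau .\tag{7}$$

Just before any draw, let $B$ be the sum of $D_i(y)$ over the unmarked $i$ with $D_i(y)\ge2\gamma$. The draw collects mass $B/n$ in conditional expectation. Let $B_z$ be the value of $B$ at the draw that selects $z$, set to zero if a failure has already occurred. That draw is uniform among the $n$ draws of its epoch, so (6) gives

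$$\mathbb E\sum_{z\text{ kept in phase }k}B_z\le C\tau\log n .\tag{8}$$

Assume now that no failure occurs. A component missed at $z$ either contributes to $B_z$, lies in the current bucket, or has $D_i(y)<2\gamma$. Therefore

$$\sum_{i\text{ missed at }z}D_i(y)\le B_z+\beta+8A\alpha\le B_z+2\beta .\tag{9}$$

Let $q_k$ be the total weight of phase $k$ in $\hat x$. Then $q_{k-1}=q_k/2$ and $q_0\le n^{-2}$.

Suppose $i$ is missed at a point $z$ of phase $k$. In the convex combination $\hat x$, merge $z$, of weight $q_k/T$, with all the points of phase $k-1$. The merged point is exactly $y=b+\frac2{T+2}(z-b)$, and its weight is at most $q_k$. By convexity and $D_i\ge0$, the value $D_i(\hat x)$ is at most $q_kD_i(y)$ plus the weighted sum of $D_i$ over all kept points other than $z$.

For $\phi$, and for components that are never missed, apply Jensen's inequality directly. Sum these bounds and use (7) and (9). Phase 0 contributes $O(1/n)$, because $\Psi\le1+n/2$ on $\mathcal K$. We obtain

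$$\Psi(\hat x)\le v+3\tau+O(1/n)+\sum_{k\ge1}q_k\sum_{z\text{ kept in phase }k}(B_z+2\beta).$$

Finally, $T\beta\le N\beta=2048\tau$. The lemma follows from (8) and Markov's inequality. ∎

## Appendix D. Proof of Theorem 1

By Lemma 1, $\Psi(x^*)\in[-A,0]$. Bisect this interval until its length is at most $\tau$, which takes $O(\log T)$ levels.

At each level $v$, run Solve$(v)$ independently $O(\log n)$ times. Abort any run that exceeds the budget of Lemma 3, and evaluate each output with one pass. If some output has $\Psi\le v+C\tau\log n$, lower the upper endpoint to $v$. Otherwise raise the lower endpoint to $v$.

By Lemma 3, except with probability $1/n$, the lower endpoint never exceeds $\Psi(x^*)$. So the best point found, including $\bar x$, has $\Psi$-gap $O(\tau\log n)$. The total cost is $O(nT\log^4n)$ queries.

It remains to compare $\tau$ with $n\epsilon=d^{1-2/p}\mathcal T^{2/p-3}$. We have

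$$\tau\le d^{1-2/p}T^{2/p-3}+T^{-1-2/p}.$$

The condition $\mathcal T\le\sqrt d$ gives $\mathcal T^{-1-2/p}\le n\epsilon$. Since $T\ge C_0\mathcal T\log n$, each of the two terms is at most $n\epsilon/(C_0\log n)$. A large enough $C_0$ completes the proof. ∎

## Appendix E. Proof of Theorem 2

For the $\Omega(n)$ bound, let one uniformly chosen component be a large multiple of $\pm x_1$, with a random sign, and let all other components be zero. An algorithm making at most $n/4$ queries then succeeds with probability at most $5/8$.

For the other term, let $T=\lfloor c\mathcal T/\log n\rfloor$ for a small constant $c$. We may assume $T\ge1$. The parameters of Section 2 are not used in this appendix.

### Construction

Set

$$\lambda^2=10\log n,\qquad m=\lceil128\lambda^2T\rceil,\qquad W=\lfloor d/(mT)\rfloor.$$

Since $\mathcal T\le\sqrt d$ and $c$ is small, $W\ge1$. Hence $d\le2WTm$.

Take $WT$ disjoint blocks of $m$ coordinates, indexed by $(w,t)\in[W]\times[T]$. For each block, draw an independent uniform vector $u_{w,t}\in\{\pm1\}^m$. Define

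$$y_{w,t}(x)=\frac{\langle u_{w,t},x_{w,t}\rangle}m,\qquad y_{w,0}=\frac12,$$

$$e_{w,t}(x)=m^{1/p}\Big(y_{w,t-1}(x)-y_{w,t}(x)-\frac1{8T}\Big)_+ .$$

We call $e_{w,t}$ the $t$-th *link* of chain $w$. Give each link an independent uniform label in $[n]$.

Let $\mathcal C$ be the product over the blocks of the sets $\mathrm{conv}(\lambda B_2^m\cup\{u_{w,t}\})$, where $B_2^m$ is the Euclidean unit ball. Unused coordinates are fixed at zero in $\mathcal C$. With $r=\min\{p,2+\log d\}$, define

$$f_i(x)=\min_{z\in\mathcal C}\Big\{\|x-z\|_r^2+\sum_{(w,t)\text{ labelled }i}e_{w,t}(z)^2\Big\}.\tag{10}$$

This function is convex. The function $\|\cdot\|_r^2$ is $2(r-1)$-smooth in $\ell_r$, and partial minimization preserves this bound. Since $\|\cdot\|_r\le e\|\cdot\|_p$, each $f_i$ is $L$-smooth in $\ell_p$ with $L=O(\log n)$. Its gradient is that of $\|\cdot\|_r^2$ at $x-z$, for any minimizer $z$ in (10).

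Let $\mathcal X$ be the $\ell_p$ ball of radius $d^{1/p}$. It contains the point with blocks $u_{w,t}$, at which every $f_i$ vanishes. So $F(x^*)=0$.

Each link is 2-Lipschitz in $\ell_r$. If all labels are distinct, it follows that

$$nF(x)\ge\frac15\sum_{w,t}e_{w,t}(x)^2 .\tag{11}$$

A collision of labels has probability at most $(WT)^2/(2n)\le1/(2m^2)$.

### A simulated oracle

Fix the algorithm's random seed and allow it $Q\le nT/80$ queries. In each chain, a prefix of the links is *found*, initially none, and the next link is *current*. On a query $(i,x)$, the simulator proceeds as follows.

1. Every current link with label $i$ becomes found, and its vector $u_{w,t}$ is revealed.
2. The simulator answers using (10), with unfound links deleted and with each unrevealed factor of $\mathcal C$ replaced by $\lambda B_2^m$.

Let $z$ be the simulator's minimizer, and let $g$ be the gradient of its objective with respect to $z$ at that point. Both are independent of the unrevealed vectors. By Hoeffding's inequality and a union bound, except with probability $O(n^{-2})$, every unrevealed block at every query satisfies

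$$|\langle u_{w,t},g_{w,t}\rangle|\le\lambda\|g_{w,t}\|_2,\qquad |\langle u_{w,t},z_{w,t}\rangle|\le\lambda\|z_{w,t}\|_2\le\lambda^2 .\tag{12}$$

We include in this event that every block still unrevealed at the end satisfies $|\langle u_{w,t},\hat x_{w,t}\rangle|\le\lambda\|\hat x_{w,t}\|_2$ for the output $\hat x$.

Suppose (12) holds and the labels are distinct. On an unrevealed block, $z_{w,t}$ maximizes $\langle-g_{w,t},\cdot\rangle$ over $\lambda B_2^m$, with value $\lambda\|g_{w,t}\|_2$. By the first inequality in (12), it remains a maximizer after $u_{w,t}$ is added to the set. So $z$ minimizes the simulated objective over all of $\mathcal C$.

A deleted link with label $i$ is not current, so both of its blocks are unrevealed. By the second inequality in (12), both of its $y$-values have magnitude at most $1/(128T)$ at $z$. The link therefore vanishes at $z$. Since deleted terms are nonnegative, $z$ is also a minimizer in (10). The simulated and true answers coincide.

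### Progress is slow

Call a link *fast* if it is found within $n/40$ queries of becoming current. Fix all randomness except its label. Until the link is found, the simulated run does not depend on that label. At most $n/40$ labels make it fast, so it is fast with probability at most $1/40$.

A chain that is completed within $Q$ queries has at least $T/2$ fast links. By Markov's inequality, this has probability at most $1/20$. A second application shows that, with probability at least $9/10$, more than $W/2$ chains are incomplete.

If $p<\infty$, then $\|\hat x\|_p^p\le2WTm$, so at most $W/4$ chains have $\|\hat x_{w,T}\|_p^p>8Tm$. All other chains satisfy $\|\hat x_{w,T}\|_2\le\sqrt{8Tm}$. For $p=\infty$, this bound holds for every chain.

Hence at least $W/4$ chains are incomplete and satisfy

$$|y_{w,T}(\hat x)|\le\lambda\sqrt{8T/m}\le1/4 .$$

For each such chain, telescoping gives

$$\sum_te_{w,t}(\hat x)\ge m^{1/p}\Big(\frac12-\frac14-\frac18\Big)=\frac{m^{1/p}}8.$$

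By Cauchy–Schwarz and (11), $nF(\hat x)\ge Wm^{2/p}/(1280T)$. With $R=2d^{1/p}$, this yields

$$\frac{nF(\hat x)}{LR^2}\ge\frac{c'\,d^{1-2/p}}{T^{3-2/p}\log^2n}>\frac{d^{1-2/p}}{\mathcal T^{3-2/p}},$$

where the last step uses $3-2/p\ge2$ and a small enough $c$.

After rescaling to the prescribed $L$ and $R$, the right-hand side equals $n\epsilon/(LR^2)$. So the algorithm fails with probability at least $3/4$ over the random instance, for every seed. Averaging over the seed gives a fixed instance on which it fails with probability at least $3/4$. ∎
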